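\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{setspace,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}
\setstretch{1.1}

\title{Who Pays for a Closed Archive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Readers learn to interpret an information provider from its past reports. At a single renewal, opening a rival's archive is known to benefit consumers and reduce industry profit. We evaluate access over an infinite customer relationship with forward-looking agents. In a Hotelling duopoly, both conclusions are reversed. In every symmetric Markov equilibrium, at every discount factor, a common restriction of access costs each provider more than two thirds of the surplus it destroys, and consumers gain more than one third. For any number of providers and a class of demand systems including logit, we construct an equilibrium when differentiation is strong, or when archives are closed and agents are patient. We compute its payoffs with an error bounded uniformly in the discount factor. In this equilibrium, given enough differentiation or patience, consumers prefer closed archives to complete access if and only if there are exactly two providers. The results concern a covered market with independent forecasting questions, costless access, tastes redrawn each period, and history-dependent prices that may fall below cost.
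\end{abstract}

\section{Introduction}

A portfolio manager is about to buy research for the first time. She expects that, whichever analyst she follows, she will gradually learn how much of his optimism to discount. If the other analysts keep their old reports private, leaving him will become expensive, and he will charge her for it. The analysts foresee this too, and each will bid for her early business. Should she want the archives to be open? And will the analysts open them of their own accord?

\citet{LP2026a} answer the first question for a subscriber whose history is already in place. At a final renewal between two sources, each additional rival record raises consumer surplus and lowers industry profit. They leave open how access should be evaluated over the lifetime of the relationship, and which archives would be supplied. In a lifetime comparison, every sale changes what the consumer knows, and hence every later price. With three or more sources, a seller that loses a sale also cares which rival makes it.

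We obtain two main results. The first is exact and concerns the Hotelling duopoly. Compare complete access with any common incomplete level of access, and let $L>0$ be the lifetime surplus that the restriction destroys. In every symmetric Markov equilibrium, each source loses more than $2L/3$ and consumers \emph{gain} more than $L/3$. This holds at every discount factor and every degree of differentiation, including equilibria in which a subscriber is eventually locked in. Both fractions are sharp. Among common access levels, complete opening is thus the best for providers and the worst for a new consumer.

The second result is that the consumers' gain is special to duopoly. For any number of sources and a class of symmetric demand systems that includes logit, we construct an equilibrium when differentiation is strong, or when archives are closed and agents are patient. With enough differentiation or patience, consumers in this equilibrium prefer closed archives if there are two sources and complete access if there are three or more. The dividing line is the same throughout the class of demand systems. Under strong differentiation, moreover, costless complete opening is a dominant strategy within any finite menu of access levels. Private provision then delivers open archives, at the consumers' expense in a duopoly and to their benefit in every larger market.

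The model repeats the renewal market indefinitely. Sources cover independent questions. Each consumer buys one report per period, draws new horizontal tastes each period, and faces prices that depend on her purchase counts and may be below cost. The Gaussian learning curve is a mixture of geometric sequences. We use this fact to solve the game in a space of such mixtures, where the linearized equilibrium conditions become a finite matrix equation with an inverse bounded independently of the discount factor. The error in our payoff formulas therefore stays bounded as agents become patient, while the effects of access grow without bound.

Our starting point is \citet{LP2026a}, whose learning model comes from \citet{SY2016}. \citet{LP2026b} add a costly trial offered by the challenger and a first subscription before the single renewal. They observe that a challenger would always supply costless access. They also find that, when it withdraws a report to save its cost, the extra introductory discount fails to compensate consumers. That saving keeps the challenger's net profit unchanged. Here access is costless, and a restriction hurts the source that falls behind.

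The paper also relates to dynamic competition with learning and switching costs. The idea that a future advantage intensifies current competition is well established \citep{CR1994,CVB2005,Cabral2016}. \citet{HW2023} and \citet{JMN2023} show that data sharing or portability can hurt consumers for this reason. Our duopoly proof uses the reduction to joint surplus of \citet{BV1996} and the comparison of two orders of sale behind the increasing-dominance theorem of \citet{CR1994}. Its contribution is the exact incidence, valid for partial access and for every symmetric equilibrium with an unending learning curve. Learning-curve duopolies can have many equilibria and are often studied numerically \citep{BDKS2010}, including when buyers look ahead \citep{SJHY2022}.

Less is known beyond duopoly. \citet{Taylor2003} finds a difference between two and three firms in a subscription market for a homogeneous good, and \citet{SE2013} and \citet{Pearcy2016} allow many firms in overlapping-generations models with switching costs. In these models a consumer's attachment is determined by her latest supplier. Here she accumulates experience with every source. We know of no earlier analytical characterization of lifetime incidence in a differentiated oligopoly with such accumulation and a forward-looking buyer.

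Section~\ref{sec:model} presents the model. Section~\ref{sec:two} treats two sources and Section~\ref{sec:many} any number. Section~\ref{sec:welfare} compares access regimes, and Section~\ref{sec:limits} discusses interpretation and limitations. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:overlap} considers reports about common states.

\section{Reports, archives, and subscriber histories}\label{sec:model}

\subsection{Environment}

There are $N\geq2$ sources, and we write $M=N-1$. Dates are $t=0,1,\ldots$, and all agents have discount factor $\beta\in(0,1)$. Source $i$ has a fixed perspective $\mu_i$, normally distributed with precision $\rho>0$. At date $t$ it covers a standard normal state $\theta_{it}$ and reports
\[
y_{it}=\frac{\mu_i+\phi(\theta_{it}+\varepsilon_{it})}{1+\phi},
\]
where $\varepsilon_{it}$ is centered normal with precision $\phi>0$. A consumer who buys the report estimates $\theta_{it}$ under quadratic loss. Afterward a public Gaussian signal of that state, with precision $\delta\geq0$, is released. It is her only outcome feedback. All perspectives, states, and errors are independent.

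\subsection{The value of a record}

We recall the calculation in \citet{SY2016} and \citet{LP2026a}. Given the outcome signal, $(1+\phi)y_{it}$ measures $\mu_i$ with noise variance $1/\kappa=\phi+\phi^2/(1+\delta)$. After $k$ such records, the next report measures its state with noise variance $1/\phi+1/[\phi^2(\rho+k\kappa)]$. It reduces expected loss by
\begin{equation}\label{eq:b}
b(k)=b_\infty-\ell(k),\qquad b_\infty=\frac{\phi}{1+\phi},\qquad \ell(k)=\frac{C}{k_0+k},
\end{equation}
where $C=1/[(1+\phi)^2\kappa]$ and $k_0=[1+\phi(1+\phi)\rho]/[\phi(1+\phi)\kappa]$.

Source $i$'s archive has an \emph{access level} $\alpha_i\in[0,1]$. After each date it releases a copy of the report, with independent Gaussian noise chosen so that the copy supplies precision $\alpha_i\kappa$ about $\mu_i$. The archive is closed at $\alpha_i=0$, and access is complete at $\alpha_i=1$. A copy adds nothing for someone who bought the original. If a consumer's purchase counts are $n=(n_1,\ldots,n_N)$, with total $|n|=t$, the next report from $i$ is worth
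\[
b_i(n)=b\bigl(n_i+\alpha_i(t-n_i)\bigr).
\]
This value does not depend on the contents of past reports. A consumer who never switches obtains $b(t)$ at date $t$ under every access regime. Her lifetime cost of learning is
\[
\Lambda=\sum_{t\geq0}\beta^t\ell(t),\qquad\text{and}\qquad \Lambda\sim C\log\frac1{1-\beta}\quad\text{as }\beta\to1.
\]
In contrast, $\Gamma=\sum_{t\geq0}\ell(t)^2$ is finite.

\subsection{Prices and equilibrium}

Each consumer buys exactly one report per period. Buying from $i$ gives her $b_i(n)-p_i+\tau\xi_i$, where $\tau>0$ measures differentiation. The taste vector $\xi$ is private, exchangeable, integrable, and independently redrawn each period, and the differences $\xi_i-\xi_j$ have no atoms. Sources observe $n$ and simultaneously set prices $p_i\in\mathbb R$. Marginal cost is $c$. Those who set prices have no private information about perspectives.

An \emph{equilibrium} is a pure Markov perfect equilibrium with bounded prices $p_i(n)$, source values $V_i(n)$, and consumer value $CS(n)$. Let $e_i$ be the $i$th unit vector and put
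\[
u_i=b_i(n)-p_i+\beta\,CS(n+e_i).
\]
The consumer maximizes $u_i+\tau\xi_i$, which determines purchase probabilities $s_i$. The values satisfy
\[
CS(n)=\E\max_i\,(u_i+\tau\xi_i),\qquad
V_i(n)=s_i(p_i-c)+\beta\sum_js_jV_i(n+e_j),
\]
and $p_i(n)$ maximizes the last expression given the other prices. With two sources, we follow \citet{BV1996} in requiring that a source with no sales at a state would not lose by selling at its posted price. An equilibrium is \emph{symmetric} if it is invariant to relabeling the sources.

Total surplus is $W=CS+\sum_iV_i$. In the statements of results, values without an argument are evaluated at $n=0$. The superscript $O$ denotes complete access to every archive, with the symmetric one-period equilibrium price charged at every state.

\section{Lifetime pricing with two sources}\label{sec:two}

Let $N=2$ and $\alpha_1=\alpha_2=\alpha$. Tastes are of the Hotelling form $\xi=(-x,-(1-x))$, with $x$ uniform on $[0,1]$. At each state the sources play a one-period Hotelling game in which source 1's advantage is
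\begin{equation}\label{eq:D}
D(n)=b_1(n)-b_2(n)+\beta\bigl[W(n+e_1)-W(n+e_2)\bigr].
\end{equation}
The second term is the effect of today's choice on the three parties' future payoffs. It can favor the less familiar source, about which there is more to learn. The next lemma shows that it never overturns the first term.

\begin{lemma}\label{lem:dominance}
In the Hotelling duopoly with common access level $\alpha$, a symmetric equilibrium exists for every $\beta$ and $\tau$. If $\alpha<1$, every symmetric equilibrium has $D(n)>0$ whenever $n_1>n_2$. If $\alpha=1$, the only symmetric equilibrium has both prices equal to $c+\tau$ at every state.
\end{lemma}

Let $x_t$ be the probability that a consumer who bought her first $t$ reports from one source buys from it again, with $x_0=1/2$. These renewal rates determine the lifetime effect of access on all three parties.

\begin{proposition}\label{prop:two}
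Consider any symmetric equilibrium of the Hotelling duopoly with common access level $\alpha<1$, for any $\beta\in(0,1)$ and $\tau>0$. The surplus loss $L=W^O-W$ is strictly positive, and
\begin{align}
V^O-V_i&=\frac23L+\frac{4\tau}{3}\sum_{t\geq0}\beta^t\Bigl(x_t-\frac12\Bigr)^2>\frac23L,\label{eq:twoV}\\
CS-CS^O&=\frac13L+\frac{8\tau}{3}\sum_{t\geq0}\beta^t\Bigl(x_t-\frac12\Bigr)^2
=\tau\sum_{t\geq0}\beta^t\Bigl(x_t^2-\frac14\Bigr)>\frac13L.\label{eq:twoCS}
\end{align}
\end{proposition}

A source bids away the future benefit of each sale. Its value is consequently the discounted sum of one-period Hotelling profits along the history in which it always loses. Along that history, its rival's reports are as useful as under complete access, so the same sequence of disadvantages also determines $L$. A small disadvantage lowers the source's profit by one third of its size and total surplus by one half. Each source therefore bears about two thirds of the social loss. Together they bear more than all of it, and the consumer receives the excess.

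\begin{remark}\label{rem:logit}
Lemma~\ref{lem:dominance} and Proposition~\ref{prop:two} use only that $b$ is bounded, strictly increasing, and concave. The consumers' gain also survives under logit tastes. For every $\beta$, $\tau$, and common $\alpha<1$, the logit duopoly has a symmetric equilibrium, and each such equilibrium satisfies
\[
CS-CS^O=\tau\sum_{t\geq0}\beta^t\bigl[2-1/x_t-\log(2x_t)\bigr]>0.
\]
\end{remark}

\section{Lifetime pricing with any number of sources}\label{sec:many}

With three sources, there is more than one way to lose a sale. A source's continuation value depends on which rival becomes better understood, and equilibrium no longer reduces to an equation in total surplus.

\subsection{Demand}

Let $S(u)=\E\max_i(u_i+\xi_i)$, so that $s_i(u)=\partial_iS(u)$ is demand when $\tau=1$. Call tastes \emph{regular} if $S$ is real analytic near zero, $s_i$ is log-concave in $u_i$, $\partial_is_i(0)>0$, and
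\[
\eta\equiv\partial_i\Bigl(\frac{s_i}{\partial_is_i}\Bigr)(0)>0.
\]
Logit tastes are regular with $\eta=1/M$, and Hotelling tastes are regular. Whenever $N=2$, symmetry gives $\partial_i^2s_i(0)=0$ and hence $\eta=1$. The symmetric one-period price is $p^O=c+\tau m^0$, where $m^0=1/[N\partial_is_i(0)]$. By log-concavity, repeating it is an equilibrium under complete access, with
\[
W^O=\frac{b_\infty-c+\tau S(0)}{1-\beta}-\Lambda,\qquad V^O=\frac{\tau m^0}{N(1-\beta)}.
\]
Define
\begin{equation}\label{eq:a}
a=\frac{M(1+\eta)}{M+N\eta}\in\Bigl(\frac MN,1\Bigr),\qquad d=1+\frac{a(M-1)}{M}.
\end{equation}
In the one-period game, a source's equilibrium profit rises at rate $a/N$ with the value of its report. The term $d-1$ will capture sources' concern with which rival wins. In a duopoly, $a=2/3$ and $d=1$.

\subsection{Equilibrium payoffs}

The learning curve \eqref{eq:b} has the representation
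\[
\ell(k)=\int_0^1\lambda^k\,\nu(\dd\lambda),\qquad \nu(\dd\lambda)=C\lambda^{k_0-1}\dd\lambda.
\]
For the component that decays at rate $\lambda$, the importance of buying a report instead of waiting for its copy is measured by
\[
r_\alpha(\lambda)=\frac{\beta(\lambda^\alpha-\lambda)}{1-\beta\lambda^\alpha}.
\]
On $(0,1)$ this is positive if $\alpha<1$ and zero if $\alpha=1$. For a bounded function $F$ of $r$, write
\[
\langle F\rangle_\alpha=\int_0^1F\bigl(r_\alpha(\lambda)\bigr)\frac{\nu(\dd\lambda)}{1-\beta\lambda},
\]
so that $\langle1\rangle_\alpha=\Lambda$. Finally, let
\begin{gather}
G(r)=\frac{a(1+r)}{(N+r)(M+dr)},\qquad F_W(r)=\frac{Mr}{N+r},\notag\\
F_C(r)=F_W(r)-NrG(r)=\frac{r\,[\,M^2-Na+(M-2a)r\,]}{(N+r)(M+dr)}.\label{eq:FC}
\end{gather}

\begin{proposition}\label{prop:many}
Let tastes be regular. There are constants $\varepsilon_0,K>0$, depending only on $N$ and the distribution of $\xi$, with the following property. Suppose that
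\begin{equation}\label{eq:small}
\ell(0)\leq\varepsilon_0\tau,\qquad\text{or}\qquad
\text{all archives are closed and }(1-\beta)\Lambda\leq\varepsilon_0\tau.
\end{equation}
Then there is an equilibrium, symmetric if access levels are equal, in which the following hold with errors of at most $K\Gamma/\tau$:
\begin{align}
W^O-W&\simeq\frac1N\sum_i\langle F_W\rangle_{\alpha_i},\qquad
CS^O-CS\simeq\frac1N\sum_i\langle F_C\rangle_{\alpha_i},\label{eq:manyW}\\
V^O-V_i&\simeq\bigl\langle(M+r)G\bigr\rangle_{\alpha_i}-\sum_{j\neq i}\langle G\rangle_{\alpha_j}.\label{eq:manyV}
\end{align}
At every state, all sources sell with positive probability and
\begin{equation}\label{eq:pricebound}
|p_i(n)-p^O|\leq K\bigl(\ell(0)+\Gamma/\tau\bigr).
\end{equation}
For each $\beta$ there is also $\varepsilon_\beta>0$ such that, for all sufficiently large $\tau$, this is the only equilibrium whose prices all lie within $\varepsilon_\beta\tau$ of $p^O$.
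\end{proposition}

The first alternative in \eqref{eq:small} permits every discount factor and every profile of access levels. The second permits any degree of differentiation once agents are patient enough, because $(1-\beta)\Lambda\to0$. In both cases the error bound is independent of $\beta$.

\section{Archive access and lifetime surplus}\label{sec:welfare}

Throughout this section, tastes are regular and play under incomplete access follows the equilibrium of Proposition~\ref{prop:many}.

\subsection{Who gains from opening, and who opens}

\begin{proposition}\label{prop:who}
Fix $\beta_0\in(0,1)$ and a finite menu $\mathcal A\subset[0,1]$ containing $1$. There is $\tau_0$ such that the following hold for all $\tau\geq\tau_0$ and all $\beta\in[\beta_0,1)$.
\begin{enumerate}
\item At every common access level $\alpha\in\mathcal A\setminus\{1\}$, we have $W<W^O$, $V_i<V^O$, and
\[
CS>CS^O\ \text{ if }N=2,\qquad CS<CS^O\ \text{ if }N\geq3.
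\]
\item If the sources simultaneously, publicly, and costlessly commit to levels in $\mathcal A$ before date zero, complete opening is strictly dominant for each.
\item Under every profile of access levels, all prices exceed marginal cost.
\end{enumerate}
For closed archives, the inequalities in part 1 also hold at every $\tau>0$ once $\beta$ is sufficiently close to one.
\end{proposition}

Both coefficients in the bracket in \eqref{eq:FC} change sign between two and three sources. The first can be understood in two periods. Suppose that all sources but the one initially chosen lose a small amount $\Delta$ of value. The consumer's renewal surplus falls by about $M\Delta/N$. The difference between the winner's and a loser's profit is about $a\Delta/M$, and she receives it as an introductory discount. With two sources she receives $2\Delta/3$ and loses $\Delta/2$. With three or more she receives less than $\Delta/2$ and loses at least $2\Delta/3$.

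The second coefficient governs long relationships under closed archives, and this reasoning does not explain it. If $d$ were replaced by one in $G$, the limit of $F_W-NrG$ at large $r$ would be $M-Na<0$, suggesting that patient consumers prefer closure for every $N$. The difference arises because a purchase from an unfamiliar source erodes the future profits of all its competitors. A single competitor takes the whole erosion into account when it bids, whereas each of several counts only its own. The unfamiliar source then faces less resistance and bears less of the cost of becoming understood.

\subsection{Patient agents}

\begin{corollary}\label{cor:patient}
Fix $\tau$ and a common access level $\alpha<1$, and suppose that $\alpha=0$ or $\ell(0)\leq\varepsilon_0\tau$. Let $r^*=(1-\alpha)/\alpha\in(0,\infty]$. As $\beta\to1$,
\[
\frac{W^O-W}{\Lambda}\to F_W(r^*),\qquad \frac{CS^O-CS}{\Lambda}\to F_C(r^*).
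\]
For closed archives these limits are $N-1$ and $(N-1-2a)/d$, and $(V^O-V_i)/\Lambda\to a/d$.
\end{corollary}

Under complete access, the consumer learns about all sources at once and society pays $\Lambda$. Under closure she learns about each separately, and to leading order society pays $\Lambda$ for each of them. Table~\ref{tab:logit} shows how the extra cost is divided under logit tastes. The duopoly column applies to all regular tastes, so the fractions in Proposition~\ref{prop:two} cannot be improved. As $N$ grows, the consumers' share of the limiting loss tends to one half.

\begin{table}[htbp]
\centering
\caption{Lifetime losses from closing all archives}\label{tab:logit}
\smallskip
\begin{tabular}{lccccc}
\toprule
 & $N=2$ & $N=3$ & $N=4$ & $N=10$ & General $N$\\
\midrule
Total surplus & $1$ & $2$ & $3$ & $9$ & $N-1$\\
Each source & $2/3$ & $3/5$ & $4/7$ & $10/19$ & $N/(2N-1)$\\
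Consumers & $-1/3$ & $1/5$ & $5/7$ & $71/19$ & $(N^2-3N+1)/(2N-1)$\\
\bottomrule
\end{tabular}
\par\smallskip
\begin{minipage}{0.92\textwidth}
\footnotesize
Notes: Entries are limits as $\beta\to1$ of losses relative to complete access, in units of $\Lambda$, for any $\tau>0$. A negative entry is a gain. Tastes are logit, so $a=N(N-1)/(N^2-N+1)$.
\end{minipage}
\end{table}

Partial opening need not move consumer surplus in the same direction as complete opening. With three logit sources, $F_C(r)=r(5+r)/[(3+r)(7+5r)]$, which exceeds $F_C(\infty)=1/5$ exactly when $r>7$. Thus, if $\ell(0)\leq\varepsilon_0\tau$ and $0<\alpha<1/8$, consumers in a sufficiently patient market rank complete access first, closed archives second, and access level $\alpha$ last.

\section{Interpretation and limitations}\label{sec:limits}

An access rule introduced unexpectedly at a final renewal helps subscribers who have already collected their introductory discounts. A standing rule also changes those discounts. Evidence of smaller renewal premiums is therefore insufficient to show that consumers gain from it. In the Hotelling duopoly, \eqref{eq:twoCS} gives their lifetime loss from complete opening in terms of $\tau$, $\beta$, and the renewal rates of customers who have never switched. No estimate of the learning curve is needed.

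Several assumptions matter. The market is covered, tastes are not persistent, and consumers are as patient as providers. A binding price floor would impede the transfer of future rents to consumers, although a floor at marginal cost does not bind when $\tau\geq\tau_0$ in Proposition~\ref{prop:who}. Access is costless and fixed in advance. Sources cover independent questions. Appendix~\ref{app:overlap} removes this last assumption for the patient comparison of closed and complete archives, and for all results when outcomes are revealed exactly.

The two parts of the analysis also differ in scope. The duopoly result covers all parameters and every symmetric Markov equilibrium. For three or more sources, we characterize one equilibrium under \eqref{eq:small} and prove only local uniqueness, for large $\tau$. We do not rule out other equilibria, and we do not determine the ranking when differentiation is weak and agents are impatient.

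\section{Conclusion}

A closed archive makes consumers learn about each provider by buying from it. Who bears the cost depends on competition for those purchases. Two Hotelling competitors bear more than all of it, so complete opening raises their profits and hurts new consumers. With a third source, in the equilibrium we construct under strong differentiation or patience, part of the cost stays with consumers and opening benefits everyone. The number of providers can thus decide whether an access rule that raises total surplus also serves consumers.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dominance}}

\emph{The stage game.} Fix a state and continuation values. For $j\neq i$, let
\[
m_i=p_i-c+\beta[V_i(n+e_i)-V_i(n+e_j)].
\]
Source $i$ receives $\beta V_i(n+e_j)+s_im_i$, and $u_1-u_2=D-m_1+m_2$. Thus $s_1$ is $1/2+(D-m_1+m_2)/(2\tau)$, truncated to $[0,1]$. Both margins are nonnegative: a selling source could withdraw, and a source without sales is covered by the definition of equilibrium.

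If both sources sell, the first-order conditions give $m_1=\tau+D/3$ and $m_2=\tau-D/3$, which requires $|D|<3\tau$. If $s_1=1$, optimality requires $m_1=D+m_2-\tau$. Then $m_2=0$, since source 2 would otherwise undercut, and source 1 does not gain from a higher price exactly when $D\geq3\tau$. The case $s_1=0$ is symmetric. These candidates are equilibria because $s_im_i$ is log-concave in $m_i$ where positive. The stage equilibrium is therefore unique, and
\begin{align}
V_1(n)&=\beta V_1(n+e_2)+\pi(D(n)),\label{eq:Vrec}\\
W(n)&=b_2(n)-c-\tau/4+\beta W(n+e_2)+g(D(n)),\label{eq:Wrec}
\end{align}
where $\pi=s_1m_1$ and $g=Ds_1-\tau(s_1-1/2)^2$. Explicitly,
\[
\bigl(\pi(D),g(D)\bigr)=
\begin{cases}
(0,\,-\tau/4),&D\leq-3\tau,\\[2pt]
\Bigl(\dfrac{(3\tau+D)^2}{18\tau},\ \dfrac D2+\dfrac{5D^2}{36\tau}\Bigr),&|D|\leq3\tau,\\[8pt]
(D-\tau,\,D-\tau/4),&D\geq3\tau.
\end{cases}
\]
The function $g$ is not monotone, but it is continuous and satisfies
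\begin{equation}\label{eq:g}
g(D)-g(-D)=D,\qquad \min\{0,D\}\leq g(D)\leq\max\{0,D\}.
\end{equation}
By the first property, \eqref{eq:Wrec} also holds with the sources interchanged and $D$ replaced by $-D$.

\emph{Existence.} Set $W=0$ for $|n|\geq T$ and solve \eqref{eq:D} and \eqref{eq:Wrec} backward. By \eqref{eq:g}, the solution is symmetric and bounded in absolute value by $(b_\infty+|c|+\tau/4)/(1-\beta)$. As $T\to\infty$, a diagonal subsequence converges pointwise to a bounded symmetric solution at all states. Put $V_1(n)=\sum_{s\geq0}\beta^s\pi(D(n+se_2))$, define $V_2$ symmetrically, let $CS=W-V_1-V_2$, and use the stage-equilibrium prices. The sources' stage payoffs equal $V_1$ and $V_2$, and the three payoffs sum to $W$. Hence the consumer's payoff equals $CS$, and we have an equilibrium.

\emph{The sign of $D$.} Take any symmetric equilibrium. Write $D_t(j)$ for $D(n)$ when $|n|=t$ and $n_1-n_2=j$. Symmetry gives $D_t(0)=0$. Apply \eqref{eq:Wrec} at $n+e_1$ and its interchanged form at $n+e_2$. The value $W(n+e_1+e_2)$ cancels in \eqref{eq:D}, leaving
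\begin{equation}\label{eq:Drec}
D_t(j)=f_t(j)+\beta\bigl[g(D_{t+1}(j+1))-g(-D_{t+1}(j-1))\bigr],
\end{equation}
where, with $k_1=n_1+\alpha n_2$ and $k_2=n_2+\alpha n_1$,
\[
f_t(j)=b(k_1)-b(k_2)-\beta\bigl[b(k_1+\alpha)-b(k_2+\alpha)\bigr].
\]
For $j\geq1$, concavity gives $f_t(j)\geq(1-\beta)[b(k_1)-b(k_2)]\geq0$. The last inequality is strict if $\alpha<1$.

Call $\{j',j'+2,\ldots,j''\}$ a block at date $t$ if its elements are feasible positive leads at that date. Let $I_t\leq0$ be the least sum of $D_t$ over a block, allowing the empty block. Sum \eqref{eq:Drec} over a nonempty block. By the first part of \eqref{eq:g}, the brackets add to
\[
-g(-D_{t+1}(j'-1))+\bigl[D_{t+1}(j'+1)+\cdots+D_{t+1}(j''-1)\bigr]+g(D_{t+1}(j''+1)),
\]
with an empty middle sum if $j'=j''$. By the second part, each end term lies between zero and the corresponding value of $D_{t+1}$. Replacing each by the smaller of the two produces a block sum at date $t+1$, since a lead of zero contributes nothing. Hence $I_t\geq\beta I_{t+1}$. Because $|I_t|\leq t\sup|D|$, iteration gives $I_t=0$. Thus $D_t(j)\geq0$ for all $j\geq0$. Equations \eqref{eq:g} and \eqref{eq:Drec} now give $D_t(j)\geq f_t(j)>0$ for $j\geq1$ and $\alpha<1$.

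If $\alpha=1$, then $f=0$, and the same argument applies to the greatest block sum. So $D=0$ everywhere, $V_i$ is constant by \eqref{eq:Vrec}, and both prices are $c+\tau$. \qed

\subsection{Proofs of Proposition~\ref{prop:two} and Remark~\ref{rem:logit}}

Iterate \eqref{eq:Vrec} and \eqref{eq:Wrec} along the states $(0,t)$. Since $b_2(0,t)=b(t)$,
\begin{equation}\label{eq:path}
L=-\sum_t\beta^tg(D(0,t)),\qquad V^O-V_1=\sum_t\beta^t\bigl[\pi(0)-\pi(D(0,t))\bigr].
\end{equation}
By Lemma~\ref{lem:dominance}, $\zeta_t\equiv x_t-1/2=\min\{-D(0,t),3\tau\}/(6\tau)$ lies in $(0,1/2]$ for $t\geq1$, and $\zeta_0=0$. The formulas for $g$ and $\pi$ give
\[
L=\tau\sum_t\beta^t(3\zeta_t-5\zeta_t^2)>0,\qquad V^O-V_1=\tau\sum_t\beta^t(2\zeta_t-2\zeta_t^2).
\]
This proves \eqref{eq:twoV}. Equation \eqref{eq:twoCS} follows from $CS-CS^O=2(V^O-V_1)-L$.

With logit tastes, the stage equilibrium has $m_i=\tau/(1-s_i)$, and $s=s_1$ is the unique solution of $D/\tau=\log[s/(1-s)]+1/(1-s)-1/s$. Equations \eqref{eq:Vrec} and \eqref{eq:Wrec} hold with $\tau S(0)$ in place of $-\tau/4$ and
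\[
\pi=\frac{\tau s}{1-s},\qquad g=\tau\Bigl[\frac{2s-1}{1-s}-\log\bigl(2(1-s)\bigr)\Bigr].
\]
Here $g$ has the sign of $D$, and direct subtraction gives $g(D)-g(-D)=D$. Together these imply \eqref{eq:g}, so the existence and sign arguments apply unchanged. Substituting $s=1-x_t$ in \eqref{eq:path} gives the formula in the remark. The function $2-1/x-\log(2x)$ vanishes at $1/2$ and strictly increases on $[1/2,1]$. \qed

\subsection{Proof of Proposition~\ref{prop:many}}

Measure prices net of $c$ and divide all payoffs by $\tau$. This replaces $\nu$ by $\nu/\tau$, so it suffices to treat $c=0$ and $\tau=1$. Constants denoted by $K$, $K_1$, and $K_2$ depend only on $N$ and the taste distribution. In this proof $W$, $V_i$, and $CS$ are functions of the state, and a bar denotes an average over sources.

\medskip\noindent\emph{Step 1: the equilibrium system.}
Let $T_jV(n)=V(n+e_j)$ and $P_i=(\beta/M)\sum_{j\neq i}T_j$. Define
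\begin{gather*}
h_{ij}=(\beta T_j-P_i)V_i\quad(j\neq i),\qquad H_i=\sum_{k\neq i}h_{ki},\qquad m_i=p_i+(\beta T_i-P_i)V_i,\\
w_i=b_i+\beta T_iW,\qquad v_i=u_i-\bar u.
\end{gather*}
At each state, $Z=(v,h)$ lies in the linear space on which $\sum_iv_i=0$ and $\sum_{j\neq i}h_{ij}=0$ for all $i$. In particular, $\sum_iH_i=0$. The definitions imply
\begin{equation}\label{eq:identity}
u_i+m_i+H_i=w_i-\sum_kP_kV_k.
\end{equation}
Source $i$'s payoff is $P_iV_i+s_im_i+\sum_{j\neq i}s_jh_{ij}$. For small $Z$, its first-order condition is $m_i=\hat m_i(Z)$, where
\[
\hat m_i(Z)=\frac{s_i-\sum_{j\neq i}h_{ij}\,\partial_is_j}{\partial_is_i}
\]
and demands are evaluated at $v$. Also put
\[
\hat\pi_i(Z)=s_i\hat m_i+\sum_{j\neq i}s_jh_{ij},\qquad
\hat\sigma(Z)=S(v)-\sum_is_iv_i+\sum_i\Bigl(s_i-\frac1N\Bigr)(v_i+\hat m_i+H_i).
\]
Consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
W-\bar w&=\hat\sigma(Z),&\qquad v_i+\hat m_i(Z)-\tfrac1N\textstyle\sum_k\hat m_k(Z)+H_i&=w_i-\bar w,\\
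(1-P_i)V_i&=\hat\pi_i(Z),& h_{ij}&=(\beta T_j-P_i)V_i.
\end{aligned}
\end{equation}
The upper right equation is \eqref{eq:identity} less its average. Given that equation, the stage payoffs of all parties sum to $S(u)+\sum_is_i(w_i-u_i)=\bar w+\hat\sigma(Z)$. Thus every equilibrium with uniformly small $Z$ solves \eqref{eq:system}.

Conversely, take a bounded solution with uniformly small $Z$. Set $CS=W-\sum_iV_i$ and $p_i=\hat m_i(Z)-(\beta T_i-P_i)V_i$. By \eqref{eq:identity}, the resulting utilities satisfy $u_i-\bar u=v_i$. The first-order conditions and the sources' value equations hold. The consumer's value equation follows because the stage payoffs sum to $W$.

It remains to check global optimality. Up to a constant, raising $p_i$ by $y\in\mathbb R$ yields
\[
\Psi(y)+\sum_{j\neq i}s_j(v-ye_i)h_{ij},\qquad \Psi(y)=s_i(v-ye_i)(\hat m_i+y).
\]
At $Z=0$ we have $\Psi'(0)=0$ and $\Psi''(0)=-(1+\eta)\partial_is_i(0)<0$. By continuity, there are $y_0\in(0,m^0/2)$ and $\epsilon>0$ such that, for all small $Z$, the whole payoff is strictly concave on $[-y_0,y_0]$ and $0<\Psi(\pm y_0)\leq\Psi(0)-\epsilon$. Since $\Psi$ is log-concave where positive, $\Psi(y)\leq\Psi(0)-\epsilon$ whenever $|y|\geq y_0$. The remaining sum is at most $\max_j|h_{ij}|<\epsilon/2$ in absolute value. So $y=0$ is a global maximum. The smallness of $Z$ required here does not depend on $\beta$.

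\medskip\noindent\emph{Step 2: the linear part.}
Let $\chi=(M+N\eta)/M$ and $\gamma=a/M\in(0,1)$, so that $\gamma\chi=(1+\eta)/M$. Demand is symmetric and unchanged by a common shift in utilities. Together with $\sum_iv_i=0$ and $\sum_{j\neq i}h_{ij}=0$, this gives, up to $O(|Z|^2)$,
\[
s_i=\frac1N+\frac NM\partial_is_i(0)v_i,\qquad \hat m_i=m^0+\frac{N\eta}{M}v_i,\qquad
\hat\pi_i=\frac{m^0}{N}+\gamma\chi v_i,\qquad\hat\sigma=S(0).
\]
Subtract $b_\infty$ from each $b_i$, $(b_\infty+S(0))/(1-\beta)$ from $W$, and $V^O$ from each $V_i$, keeping the same symbols. Then \eqref{eq:system} becomes
\begin{equation}\label{eq:linear}
\begin{aligned}
W-\bar w&=R^W,&\qquad\chi v_i+H_i&=w_i-\bar w+R^m_i,\\
(1-P_i)V_i&=\gamma\chi v_i+R^V_i,& h_{ij}&=(\beta T_j-P_i)V_i,
\end{aligned}
\end{equation}
with $R=(R^W,R^V,R^m)=Q(Z)$ and $\sum_iR^m_i=0$. The map $Q$ is analytic near zero, has no constant or linear terms, and does not depend on $\beta$.

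\medskip\noindent\emph{Step 3: a uniform inverse.}
Treat $b$ and $R$ as given, and replace each $T_j$ in \eqref{eq:linear} by a number $\lambda_j\in[0,1]$. Write $\bl=(\lambda_1,\ldots,\lambda_N)$ and
\[
z_j=1-\beta\lambda_j>0,\qquad q_i=\frac1M\sum_{j\neq i}z_j,\qquad \psi_i=q_iV_i,\qquad B_i=b_i-\frac{z_i}{\bar z}\,\bar b.
\]
Then
\begin{equation}\label{eq:solve}
W=\frac{\bar b+R^W}{\bar z},\qquad w_i-\bar w=B_i+\Bigl(1-\frac{z_i}{\bar z}\Bigr)R^W,\qquad h_{ij}=\Bigl(1-\frac{z_j}{q_i}\Bigr)\psi_i.
\end{equation}
Note that $z_i/\bar z\leq N$ and that $z_j/q_i\leq M$ for $j\neq i$. Eliminating $v$ gives
\begin{equation}\label{eq:psi}
\psi_i+\gamma H_i=\gamma(w_i-\bar w+R_i^m)+R_i^V.
\end{equation}
The left side is $(A\psi)_i$, where $A=(1-\gamma)I+\gamma\one\one^{\mathsf T}-a\Pi^{\mathsf T}$ and $\Pi$ is the stochastic matrix with zero diagonal and entries $\Pi_{ki}=z_i/(Mq_k)$.

We have $\Pi=\operatorname{diag}(Mz_kq_k)^{-1}\,[zz^{\mathsf T}-\operatorname{diag}(z_k^2)]$. The matrix in brackets is symmetric and negative definite on $z^\perp$, and $\Pi$ is similar to a matrix congruent to it. By Sylvester's law of inertia, $\Pi$ has $M$ negative eigenvalues, in addition to the eigenvalue one with eigenvector $\one$. The matrix $A^{\mathsf T}$ fixes $\one$ and acts as $(1-\gamma)I-a\Pi$ on the quotient by $\one$. Therefore
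\[
\det A\geq(1-\gamma)^M.
\]
The entries of $A$ are bounded, so Cramer's rule bounds $A^{-1}$ uniformly in $\beta$ and $\bl$. Recover $h$ from \eqref{eq:solve} and $v$ from the upper right equation of \eqref{eq:linear}. Both satisfy their adding-up restrictions. We conclude that \eqref{eq:linear} has a unique solution, and that $Z$ and $\psi$ are linear in $(B,R)$ with coefficients continuous in $\bl$ and bounded by $K$. Write $Z=\mathcal L(B,R)$.

\medskip\noindent\emph{Step 4: the nonlinear solution.}
A finite signed measure $\omega$ on $[0,1]^N$ represents the bounded function $n\mapsto\int\bl^n\dd\omega$, where $\bl^n=\prod_j\lambda_j^{n_j}$. The shift $T_j$ corresponds to multiplying $\omega$ by $\lambda_j$. The product of two functions corresponds to the convolution of their measures under coordinatewise multiplication. Define
\[
\|\omega\|_n=\int\bl^n\,\dd|\omega|\ \leq\ \|\omega\|_0.
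\]
Each $\|\cdot\|_n$ is submultiplicative, and the measures form a Banach algebra under the total variation norm $\|\cdot\|_0$. For vectors of measures, take the maximum over coordinates. The power series of $Q$ converges absolutely near zero, so it defines $Q(Z)$ for vectors of measures in a small ball. This definition agrees with applying $Q$ state by state, and on that ball
\[
\|Q(Z)\|_n\leq K_2\|Z\|_n^2,\qquad \|Q(Z)-Q(Z')\|_0\leq K_2(\|Z\|_0+\|Z'\|_0)\|Z-Z'\|_0.
\]
The map $\mathcal L$ acts on measures by multiplication, and Step 3 gives $\|\mathcal L(B,R)\|_n\leq K_1(\|B\|_n+\|R\|_n)$.

The centered report value $b_k$ is represented by $-\nu_k$, where $\nu_k$ is the image of $\nu$ under the map sending $\lambda$ to the point with $k$th coordinate $\lambda$ and all other coordinates $\lambda^{\alpha_k}$. At that point,
\[
z_k=X\equiv1-\beta\lambda,\qquad z_j=Y_k\equiv1-\beta\lambda^{\alpha_k}\leq X\quad(j\neq k).
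\]
A unit of $b_k$ contributes $MY_k/(X+MY_k)$ to $B_k$ and $-Y_k/(X+MY_k)$ to every other $B_j$. Also, $\bl^n\leq\lambda^{\alpha_k|n|}$. Hence
\begin{equation}\label{eq:B}
\|B\|_n\leq M\sum_k\int\frac{Y_k}{X}\,\lambda^{\alpha_k|n|}\,\nu(\dd\lambda).
\end{equation}
At $n=0$ each integral is at most $\ell(0)$, and it equals $(1-\beta)\Lambda$ if $\alpha_k=0$. Thus \eqref{eq:small} gives $\|B\|_0\leq MN\varepsilon_0$.

For small $\varepsilon_0$, the map $Z\mapsto\mathcal L(B,Q(Z))$ is a contraction of the ball $\|Z\|_0\leq2K_1\|B\|_0$ into itself. Its fixed point, together with $W$ from \eqref{eq:solve} and $V_i=\psi_i/q_i$, represents a solution of \eqref{eq:system}. The solution is bounded because $\bar z,q_i\geq1-\beta$. By Step 1 it is an equilibrium with positive shares. If access levels are equal, the contraction commutes with relabeling the sources, so the equilibrium is symmetric. If all levels are one, then $B=0$ and $Z=0$, and it is the benchmark $O$. Finally, for small $\varepsilon_0$ we have $\|Z\|_n\leq K_1\|B\|_n+\frac12\|Z\|_n$, so
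\begin{equation}\label{eq:R}
\|R\|_n\leq K\|B\|_n^2\qquad\text{for every }n.
\end{equation}

\medskip\noindent\emph{Step 5: the error.}
Split $W$ and $V_i$ into their linear responses to $b$ and to $R$. By Step 3, the responses to $R$ have total variation at most $K\int\dd|R|/\bar z$ and $K\int\dd|R|/q_i$, where $|R|$ is the sum of the variation measures of the coordinates. Now
\[
\frac1{q_i}=\sum_{t\geq0}\beta^t\Bigl(\frac1M\sum_{j\neq i}\lambda_j\Bigr)^t,
\]
and the $t$th power is a convex combination of monomials $\bl^n$ with $|n|=t$. The same is true of the expansion of $1/\bar z$. By \eqref{eq:B} and \eqref{eq:R}, both responses are bounded by $K\sum_kJ_k$, where
\[
J_k=\sum_t\beta^t\Bigl(\int\frac{Y_k}{X}\lambda^{\alpha_kt}\,\nu(\dd\lambda)\Bigr)^2
=\iint\frac{Y_kY_k'}{XX'\,[1-\beta(\lambda\lambda')^{\alpha_k}]}\,\nu(\dd\lambda)\nu(\dd\lambda')
\]
and primes denote evaluation at $\lambda'$. The bracket in the denominator is at least $\max\{Y_k,Y_k'\}$, and $\min\{Y_k,Y_k'\}\leq\min\{X,X'\}$. The integrand is therefore at most $1/\max\{X,X'\}$. Since $1-\beta\lambda\lambda'\leq X+X'$,
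\[
J_k\leq2\iint\frac{\nu(\dd\lambda)\nu(\dd\lambda')}{1-\beta\lambda\lambda'}=2\sum_t\beta^t\ell(t)^2\leq2\Gamma.
\]
The responses to $R$ are thus at most $K\Gamma$ at every state.

\medskip\noindent\emph{Step 6: the leading terms.}
Set $R=0$, $b_k=1$, and $b_j=0$ for $j\neq k$, at a point with $z_k=X$ and $z_j=Y_k$. Put $r=X/Y_k-1=r_{\alpha_k}(\lambda)$. Then
\[
q_k=Y_k,\qquad q_j=\frac{Y_k(M+r)}{M},\qquad B_k=\frac{M}{N+r}.
\]
Summing \eqref{eq:psi} gives $\sum_i\psi_i=0$, so $\psi_j=-\psi_k/M$ by uniqueness and symmetry. Consequently
\[
H_k=\Bigl(\frac{X}{q_j}-1\Bigr)\psi_k=\frac{(M-1)r}{M+r}\psi_k,
\]
and \eqref{eq:psi} gives $\psi_k=a(M+r)/[(N+r)(M+dr)]$. Therefore
\begin{equation}\label{eq:responses}
W=\frac{1+r}{(N+r)X},\qquad V_k=\frac{(M+r)G(r)}{X},\qquad V_j=-\frac{G(r)}{X}\quad(j\neq k).
\end{equation}
Integrate against $-\nu$ and sum over $k$ to obtain the responses to $b$ at $n=0$. The centered value of $W^O$ is $-\Lambda$, and $(1+r)/(N+r)-1/N=F_W(r)/N$. With Step 5, this proves the formulas for $W$ and $V_i$. The formula for $CS$ follows by subtraction. The second expression in \eqref{eq:FC} uses $Md-Na=M-2a$.

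For prices, recall that $p_i=\hat m_i(Z)-(\beta T_i-P_i)V_i$. We have $|\hat m_i(Z)-m^0|\leq K\|B\|_0\leq K\ell(0)$. The operator $\beta T_i-P_i$ multiplies measures by $q_i-z_i$. This has absolute value at most one everywhere, and at most $X$ at the points considered in \eqref{eq:responses}. Since $G\leq(M+r)G\leq1$, the response to $b$ contributes at most $N\ell(0)$ to the price. The response to $R$ contributes at most $K\Gamma$. This proves \eqref{eq:pricebound}.

\medskip\noindent\emph{Step 7: local uniqueness.}
Fix $\beta$. Suppose that $\ell(0)\leq\varepsilon_\beta$ and that an equilibrium has all prices within $\varepsilon_\beta$ of $m^0$. The consumer's value equation is a contraction, so $CS$ is within $2\varepsilon_\beta/(1-\beta)$ of a constant. For small $\varepsilon_\beta$, it follows that $v$ is uniformly small, flow profits are uniformly near $m^0/N$, and $h$ is uniformly small. Such an equilibrium solves \eqref{eq:system}. The difference of two of them solves \eqref{eq:linear} with $b=0$ and $R=Q(Z)-Q(Z')$.

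Eliminating $v$ and $h$ leaves $N+1$ equations in $(W,V)$ whose coefficients are polynomials in the commuting shifts. We claim that the determinant has no zero when the shifts are replaced by complex numbers with $|\lambda_j|\leq1$. In that case all $z_j$ and $q_j$ have positive real part. A solution of the homogeneous system has $W=0$ and
\[
q_iV_i+\gamma\sum_{k\neq i}(q_k-z_i)V_k=0.
\]
Summing gives $\sum_iq_iV_i=0$, and hence $[(1-\gamma)q_i+\gamma z_i]V_i=\gamma z_i\sum_kV_k$. Thus
\[
0=\sum_iq_iV_i=\gamma\Bigl(\sum_kV_k\Bigr)\sum_i\Bigl(\frac{1-\gamma}{z_i}+\frac{\gamma}{q_i}\Bigr)^{-1}.
\]
Each term of the last sum has positive real part. So $\sum_kV_k=0$ and $V=0$, which proves the claim.

The reciprocal of the determinant is therefore analytic on a polydisc of radius greater than one and has absolutely summable Taylor coefficients. Substituting the shifts in this series and multiplying by the adjugate gives a bounded inverse on bounded functions. Hence, for a constant $K_\beta$ and sufficiently small $\varepsilon_\beta$,
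\[
\sup|Z-Z'|\leq K_\beta\sup|Q(Z)-Q(Z')|\leq\tfrac12\sup|Z-Z'|.
\]
So $Z=Z'$, and values and prices coincide. In the original units, $\ell(0)\leq\varepsilon_\beta\tau$ for large $\tau$, and \eqref{eq:pricebound} places the constructed equilibrium in the stated neighborhood. \qed

\subsection{Proofs of Proposition~\ref{prop:who} and Corollary~\ref{cor:patient}}

We first show that, if $F$ is continuous on $[0,\infty]$ and $\alpha<1$, then
\begin{equation}\label{eq:limit}
\langle F\rangle_\alpha/\Lambda\to F(r^*)\qquad\text{as }\beta\to1.
\end{equation}
The measure $\nu(\dd\lambda)/(1-\beta\lambda)$ has total mass $\Lambda\to\infty$. Fix a large $J$. The set where $1-\lambda>1/J$ has mass at most $J\ell(0)$. The set where $1-\lambda<J(1-\beta)$ also has bounded mass as $\beta\to1$, because the density of $\nu$ is bounded near one. On the remaining set, write
\[
r_\alpha(\lambda)=\frac{\lambda^\alpha-\lambda}{1-\lambda}\bigg/\Bigl[\frac{1-\beta}{\beta(1-\lambda)}+\frac{1-\lambda^\alpha}{1-\lambda}\Bigr].
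\]
As $J\to\infty$, the numerator tends to $1-\alpha$ and the denominator to $\alpha$, uniformly on that set and in $\beta\geq1/2$. This proves \eqref{eq:limit}. The corollary follows because \eqref{eq:small} holds for $\beta$ near one and the errors in Proposition~\ref{prop:many} are bounded. At a common access level, the right side of \eqref{eq:manyV} is $\langle rG\rangle_\alpha$, and $rG(r)\to a/d$ as $r\to\infty$.

For the proposition, we determine the signs of four functions on $(0,\infty]$. The functions $F_W$ and $rG$ are positive. If $N=2$, then $M^2-Na=M-2a=-1/3$, so $F_C$ is negative. If $N\geq3$, then $a<1$ makes both coefficients positive, so $F_C$ is positive. By \eqref{eq:manyV}, source $i$'s gain from replacing $\alpha_i$ by one is $\langle F_P\rangle_{\alpha_i}$, up to $2K\Gamma/\tau$ and whatever its rivals choose, where
\[
F_P(r)=(M+r)G(r)-\frac aN=\frac aN\cdot\frac{(N^2-M-Nd)r+(N-d)r^2}{(N+r)(M+dr)}.
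\]
Since $d\leq M$, both coefficients in the numerator are at least one, so $F_P$ is positive.

For each of these functions and each $\alpha<1$, the integral $\langle F\rangle_\alpha$ has the sign of $F$ and is continuous in $\beta$. By \eqref{eq:limit}, its absolute value diverges as $\beta\to1$. It is therefore bounded away from zero on $[\beta_0,1)$. Because $\mathcal A$ is finite, we can choose $\tau_0\geq\ell(0)/\varepsilon_0$ so that $2K\Gamma/\tau_0$ is below all these bounds. This proves parts 1 and 2. Increasing $\tau_0$ until $\tau_0m^0>K(\ell(0)+\Gamma/\tau_0)$ proves part 3. The final assertion follows from the corollary and the signs at $r=\infty$. \qed

\section{Reports about common states}\label{app:overlap}

Suppose that all sources report on the same state at each date, with one outcome signal per date. Conditional on that signal, the vector of rescaled reports measures the perspectives with noise covariance
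\[
\Omega=\phi I+\frac{\phi^2}{1+\delta}\one\one^{\mathsf T},
\]
as in the two-source calculation of \citet{LP2026a}. If outcomes are revealed exactly, $\Omega$ is diagonal, and all our results apply with $\kappa=1/\phi$.

Now let $\delta$ be finite. With closed archives the consumer sees one report per date, so the game is unchanged. With complete access, her posterior covariance after $t$ dates is
\[
(\rho I+t\Omega^{-1})^{-1}=\Omega/t+O(t^{-2}).
\]
Since $\Omega_{ii}=1/\kappa$, each marginal variance differs from $1/(\rho+t\kappa)$ by $O(t^{-2})$. A report whose perspective has posterior variance $\sigma^2$ is worth $\phi^2/[\sigma^2+\phi(1+\phi)]$, which is Lipschitz in $\sigma^2\geq0$. The common report value under complete access is therefore $b(t)+O(t^{-2})$.

Repeating $p^O$ remains an equilibrium. The value $V^O$ is unchanged, while $CS^O$ and $W^O$ shift by an amount bounded uniformly in $\beta$. Since $\Lambda\to\infty$, the closed-archive limits in Corollary~\ref{cor:patient}, Table~\ref{tab:logit}, and the final assertion of Proposition~\ref{prop:who} all hold with common states and any precision of feedback.

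\end{document}
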